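# Convex nonparametric least squares needs order n hyperplanes with four or more regressors

Claude

*Autonomous unpublished manuscript*

**Summary** The convex nonparametric least squares (CNLS) fit to $n$ observations can always be written as the minimum of $n$ affine functions, and in simulations with two regressors far fewer suffice. We prove that with four or more regressors the saving is at most a constant factor. We assume i.i.d. regressors with a continuous positive density on a bounded open set, and independent i.i.d. errors with twelve finite moments. The true function must have a continuous nonsingular Hessian on some open set $U$ of design probability $P(U)>0$. Then, with probability tending to one, every solution needs at least $\kappa P(U)n$ hyperplanes. The constant $\kappa>0$ depends only on the number of regressors and the standardized error distribution, and so not on the signal-to-noise ratio. Moreover, all but an arbitrarily small part of $U$ is covered by hyperplane segments of probability $O(1/n)$, and the slope coefficients are not unique for a positive fraction of the observations. The proof develops a regularity theory for the fitted function that reaches down to the spacing of the data.

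**Keywords:** *Afriat inequalities*, *Concavity*, *Homogenization*, *Model complexity*, *Nonparametric regression*, *Piece-wise linear functions*.

## 1. INTRODUCTION

Convex nonparametric least squares (CNLS) estimates a regression function under no restrictions other than monotonicity and concavity. The idea is due to Hildreth (1954). It became a practical tool for multiple regression with the representation theorem of Kuosmanen (2008). Using the inequalities of Afriat (1967), he showed that the fit to $n$ observations can be taken to be the minimum of $n$ affine functions, whose coefficients solve a quadratic programming (QP) problem.

Subsequent theory has concentrated on accuracy. Seijo and Sen (2011) and Lim and Glynn (2012) proved consistency with $m$ regressors. Kur et al. (2024) showed that least squares misses the minimax rate when $m\ge5$, and Wang (2026) showed that constrained versions already do so when $m=4$. Cheng and Zhang (2026) studied the risk at a fixed smooth function for $m\ge5$.

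Much less is known about the function that the estimator actually delivers. An analyst who wishes to use it in an economic model faces three questions:

(1) How many hyperplanes does it have?
(2) How large are the segments on which they are active?
(3) Are the slope coefficients determined by the data?

Kuosmanen (2008) gave encouraging answers, based largely on simulations with $m=2$ and $n=100$. The average number of distinct hyperplanes was between 17 and 38, and it fell as the data became noisier. He also reported that most coefficients are typically unique. Statistical theory seems to point the same way, since about $n^{m/(m+4)}$ hyperplanes suffice for a nearly minimax estimator (Balázs et al., 2015). For CNLS itself, the closest result we know is that of Senapati and Blanchet (2026). For a regularized version with $m\ge5$ and a strongly convex truth, they confine the binding constraints to about $n^{(m+1)/(m+2)}$ nearest neighbours. We know of no published result that determines the order of the number of hyperplanes in multiple regression.

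This paper determines it for every $m\ge4$, when the regressors have a continuous density, the errors have twelve moments and the true function is smooth with a nonsingular Hessian on some open set. Firstly, every solution needs a number of hyperplanes proportional to $n$. The representation theorem is therefore sharp, up to a constant, for typical data. Secondly, almost all of that open set is covered by segments of probability $O(1/n)$. Thirdly, the slopes are not unique for a positive fraction of the observations. The case $m=4$ is the delicate one. There the fit exploits the noise at all scales to a comparable degree, and the smallest scale need not account for any fixed share of the reduction in the sum of squares. Our proof therefore follows the fitted function through every scale.

Several ingredients have antecedents. For $m\ge5$, Cheng and Zhang (2026) identified $\int(\det D^2f)^{1/m}$ as the leading term of the gain from fitting noise. They also averaged translated fits, represented the noise by a positive semidefinite matrix measure, and used the length scale $n^{-1/(2m)}$. All four ideas appear below. Matrix measures of this kind also occur in the duality theory of Bołbotowski and Bouchitté (2024). Our lower bound for the gain is a crude version of the multiscale constructions of Ajtai et al. (1984) and Wang (2026). Passing regularity from a limit problem to successively smaller scales is the method of Avellaneda and Lin (1987), developed for random media by Armstrong and Smart (2016), and our blow-up argument follows the pattern of Evans (1986). The new steps are the regularity theory for the CNLS fit, the treatment of $m=4$, and the control of neighbourhoods whose shape is chosen by the fit itself.

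Section 2 states the main result. Section 3 measures the gain from fitting noise. Section 4 uses the multipliers of the Afriat inequalities to pass from one scale to the next, and Section 5 connects the scales. Section 6 concludes. The proofs are collected in Appendix A.

## 2. THE COMPLEXITY THEOREM

Let $F_2$ be the set of monotonic increasing and concave functions $\mathbb R^m\to\mathbb R$. We observe

$$y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,n, \tag{2.1}$$

with $\sigma>0$, and maintain the following assumptions.

**(A1)** The $x_i$ are i.i.d. with distribution $P$. Its density $p$ is continuous and positive on a bounded open set $\Omega\subset\mathbb R^m$ and zero elsewhere.

**(A2)** The $\xi_i$ are i.i.d. and independent of the regressors, with $E\xi=0$, $E\xi^2=1$ and $E\xi^{12}<\infty$.

**(A3)** $f\in F_2$, and $f$ is twice continuously differentiable with a nonsingular Hessian on a non-empty open set $U\subset\Omega$.

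The errors may be skewed, as they are in frontier models. A Cobb–Douglas function with positive exponents and decreasing returns to scale, observed on a box inside the positive orthant, satisfies (A3) with $U=\Omega$.

A *solution* is any $\hat g\in F_2$ that minimizes $\sum_i(y_i-g(x_i))^2$. By Kuosmanen (2008), its fitted values $\theta_i=\hat g(x_i)$ are unique and, together with any supergradients $\beta_i$ at the $x_i$, solve

$$\min_{\theta,\beta}\ \tfrac12\sum_{i=1}^n(y_i-\theta_i)^2\quad\text{s.t.}\quad \theta_k\le\theta_i+\beta_i'(x_k-x_i),\quad\beta_i\ge0\qquad\forall i,k. \tag{2.2}$$

A *segment* of $\hat g$ is a set $\{x:\hat g(x)=\ell(x)\}$, where $\ell$ is affine and $\ell\ge\hat g$. Let $U_M(\hat g)$ be the set of points of $U$ that belong to a segment of probability greater than $M/n$.

**THEOREM 2.1.** *Let $m\ge4$ and assume (A1)–(A3). There are constants $C$ and $M_0$, depending only on $m$ and the distribution of $\xi$, with the following property. For every $M\ge M_0$, with probability tending to one, every solution $\hat g$ satisfies*

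$$P\big(U_M(\hat g)\big)\le\frac{C}{\sqrt{\log M}}\,P(U). \tag{2.3}$$

Let $K_n$ be the smallest number of affine functions whose minimum is a solution. The representation theorem states that $K_n\le n$.

**COROLLARY 2.1.** *Under the assumptions of Theorem 2.1 there is $\kappa>0$, depending only on $m$ and the distribution of $\xi$, such that with probability tending to one*

$$\kappa P(U)\,n\le K_n\le n .$$

Hence no choice of solver, and no selection among the alternative optima, can produce a representor with $o(n)$ hyperplanes. The constant is the same for all $\sigma$, $f$ and $p$. Additional noise may postpone the sample size at which the bound sets in, but it does not lower the bound.

**COROLLARY 2.2.** *Under the assumptions of Theorem 2.1, and with $\kappa$ as in Corollary 2.1, the following holds with probability tending to one. For at least $\kappa P(U)n$ observations $i$, the set of optimal values of $\beta_i$ in (2.2) has non-empty interior.*

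This does not conflict with the consistency of the slopes, because these sets shrink as $n$ grows. It does mean that the substitution rates reported for a positive fraction of the observations depend on the solver.

## 3. THE GAIN FROM FITTING NOISE

From here on we divide by $\sigma$ and reverse all signs. Thus $\sigma=1$, and $f$ and $\hat g$ are convex and decreasing.

Let $B_r$ be the ball of radius $r$ about the origin, let $|\cdot|$ applied to a set denote volume, and put $q(z)=|z|^2/2$. Let $\varphi_s$ be a standard radial mollifier supported in $B_s$, and write $u_s=u*\varphi_s$. For symmetric matrices put $A:H=\operatorname{tr}(AH)$. For $H\ge0$ put

$$\mathcal D(H)=m(\det H)^{1/m}=\inf\{A:H\mid A>0,\ \det A=1\}.$$

Consider a Poisson process $(z_i)$ of intensity $N$ on $\mathbb R^m$, and let $W_N(\psi)=\sum_i\xi_i\psi(z_i)$. For an ellipsoid $\mathcal E=\{(z-c)'H(z-c)\le t^2\}$ with $\det H=1$, let $\mathcal V(\mathcal E)$ be the set of functions $v$ that vanish outside $\mathcal E$ and for which $v+z'Hz/2$ is convex. Such functions satisfy $|v|\le t^2$. Define the *gain*

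$$\Lambda(N)=\frac1{m|B_1|}\,E\sup_{v\in\mathcal V(\bar B_1)}W_N(v).$$

An affine change of variables gives

$$E\sup_{v\in\mathcal V(\mathcal E)}W_N(v)=t^2m|B_1|\,\Lambda(t^mN). \tag{3.1}$$

**LEMMA 3.1.** *Let $m\ge4$ and assume (A2).*

*(a) $\Lambda(N)$ is non-decreasing, $\Lambda(N)/N$ is non-increasing, and $\Lambda(N)\ge c\sqrt N(\log N)^{1/4}$ for large $N$.*

*(b) Let $\chi\ge0$ be continuous with compact support, and let the open ball $O$ contain the closed $s$-neighbourhood of that support. With $u$ ranging over the convex functions on $O$ that are bounded by one,*

$$\limsup_{N\to\infty}E\sup_u\Big\{\frac{W_N(\chi_su)}{\Lambda(N)}-\int\chi\,\mathcal D(D^2u_s)\Big\}\le0 .$$

*(c) $\Lambda(t^mN)/\Lambda(N)\to t^{m-2}$ for every $t>0$.*

*(d) If $\Lambda^-$ is the gain for the errors $-\xi_i$, then $\Lambda^-(2N)\le C_*\Lambda(N)$ for some constant $C_*$ and all large $N$.*

Part (a) is where $m\ge4$ matters. The random fluctuations of these suprema are of order $\sqrt N$, so they are negligible relative to the gain.

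We apply the lemma in small neighbourhoods. A *cell* is an invertible affine map $T$ with $T(\bar B_{12})\subset U$, together with a number $N$ called its *size*. In a cell we write

$$z_i=T^{-1}x_i,\qquad W(\psi)=\sum_i\xi_i\psi(z_i),\qquad\Pi(\psi)=\sum_i\psi(z_i),\qquad\Lambda=\Lambda(N).$$

A *cut-off for $(a,b)$* is a smooth function with values in $[0,1]$ that equals one on $B_a$ and is supported in $B_b$. Fix a countable family $\mathcal X$ of non-negative functions in $C_c^\infty(B_{12})$ with three properties. It is closed under linear combinations with positive rational coefficients. It contains a cut-off for every rational pair $a<b\le12$. For each integer $r\le12$, it contains a $C^2$-dense subset of the non-negative functions in $C_c^\infty(B_r)$.

We subject the data in a cell to the following countable list of tests, each with a tolerance $\tau$.

**(T1)** For $\chi\in\mathcal X$ supported in $B_8$ and $s\in\{1/5,1/6,\dots\}$: every convex $u$ with $|u|\le1$ on $B_9$ satisfies

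$$\max\{W(\chi_su),\,-W(\chi_su)/C_*\}\le\Lambda\Big(\int\chi\,\mathcal D(D^2u_s)+\tau\Big).$$

**(T2)** For $\mathcal E$ in a countable dense set of ellipsoids in $B_8$: $\sup_{\mathcal V(\mathcal E)}W\ge\Lambda(m|\mathcal E|-\tau)$.

**(T3)** For $\chi\in\mathcal X$: $|W(\chi)|\le\tau\Lambda$ and $|\Pi(\chi)-N\int\chi|\le\tau N$.

Enumerate the tests, and call a cell *$j$-good* if it passes the first $j$ of them with $\tau=1/j$. This property depends only on the pairs $(x_i,\xi_i)$ with $x_i\in T(B_{12})$.

**LEMMA 3.2.** *Let $m\ge4$ and assume (A1) and (A2). For every $j$ there are positive constants $\gamma_j$, $C_j$ and $\bar N_j$ with the following property. If a non-random cell has size $N\ge\bar N_j$ and $|np(Tz)|\det T|/N-1|\le\gamma_j$ on $B_{12}$, then it fails to be $j$-good with probability at most $C_j(\log N)^{-3}$. The same holds if the sample size is Poisson with mean $n$.*

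## 4. MULTIPLIERS OF THE AFRIAT INEQUALITIES

Fix a solution $\hat g$ and put $\hat e=\hat g-f$. A *normalized fit* in a cell is a function $u=(\hat g\circ T-\ell)/h$, with $\ell$ affine and $h>0$. We write $\|\hat e\|_T$ for the supremum of $|\hat e|$ over $T(B_{11})$. The residuals define the functional

$$R(\psi)=\sum_i(y_i-\hat g(x_i))\psi(z_i)=W(\psi)-\Pi\big((\hat e\circ T)\psi\big).$$

On any given compact subset of $U$, all subgradients of $\hat g$ have strictly negative components with probability tending to one (Lemma A.1). We work on this event, on which the monotonicity constraints are slack in every cell considered.

Let $\lambda_{ik}\ge0$ be the multipliers of the Afriat inequalities in the sign-reversed problem (2.2), and put $d_{ik}=z_k-z_i$. The Kuhn–Tucker conditions state that:

- $R(\psi)=\sum_{i,k}\lambda_{ik}(\psi(z_i)-\psi(z_k))$;
- $\sum_k\lambda_{ik}d_{ik}=0$ whenever $z_i\in B_{12}$;
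- if $\lambda_{ik}>0$, then $u$ coincides on the line from $z_i$ to $z_k$ with the supporting plane assigned to observation $i$.

Let $\psi(z)=\Phi(z,u(z))$, where $\Phi$ is $C^2$ and vanishes for $z$ outside a compact subset of $B_{12}$. By the third condition, the initial slope of $\psi$ along these lines is a linear function of $d_{ik}$ for each $i$. By the second, these slopes cancel in the sum. Taylor's formula therefore gives

$$R(\psi)=-\sum_{i,k}\lambda_{ik}\int_0^1(1-t)\,\frac{d^2}{dt^2}\psi(z_i+td_{ik})\,dt. \tag{4.1}$$

Define the positive semidefinite matrix measure

$$S=\sum_{i,k}\lambda_{ik}\int_0^1(1-t)\,d_{ik}d_{ik}'\,\delta_{z_i+td_{ik}}\,dt .$$

For $\psi\in C^2_c(B_{12})$, and for $v\in\mathcal V(\mathcal E)$ with $\mathcal E\subset B_8$ of shape $H$, we obtain

$$R(\psi)=-\int D^2\psi:dS,\qquad R(v)\le H:S(\mathcal E). \tag{4.2}$$

The inequality follows by applying the identity to $v_s$ and letting $s\to0$.

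The next three results are deterministic.

**LEMMA 4.1.** *Consider a sequence of data sets, solutions and $j$-good cells with $j\to\infty$. Suppose that $|u-q|\le1$ on $B_{11}$ and that $N\|\hat e\|_T/\Lambda$ is bounded. Along a subsequence, $u\to\bar u$ locally uniformly on $B_{11}$ and $S/\Lambda\to\bar S$ vaguely on $B_5$, and*

**(E1)** *$H:\bar S\ge m\cdot\mathrm{Lebesgue}$ for all $H>0$ with $\det H=1$. In particular, $\det\bar S_s\ge1$ on $B_4$ for $s<1$.*

*If in addition $N\|\hat e\|_T/\Lambda\to0$, then $\operatorname{tr}\bar S(B_5)\le C$, and*

**(E2)** *$\int D^2\psi:d\bar S=0$ for all $\psi\in C_c^2(B_5)$;*

**(E3)** *$\int_{B_4}\big(\bar S_s:D^2\bar u_s-\mathcal D(D^2\bar u_s)\big)\to0$ as $s\to0$ through $1/5,1/6,\dots$*

These are the optimality conditions for maximizing $\int\mathcal D(D^2u)$ over convex functions. Near the paraboloid $q$ they linearize to the biharmonic equation, which makes the limit nearly smooth.

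**LEMMA 4.2.** *There is a constant $C_0$ such that, for every $\tau>0$, the following holds for all sufficiently small $\eta$. If $\bar u$ is a limit as in the second part of Lemma 4.1 and $\|\bar u-q\|_{W^{1,2}(B_{11})}\le\eta$, then there is a function $w$ with*

$$\|w\|_{C^3(B_2)}\le C_0\eta,\qquad\|\bar u-q-w\|_{W^{1,2}(B_2)}\le\tau\eta .$$

Call a cell *round* if some normalized fit satisfies $\|u-q\|_{W^{1,2}(B_{12})}\le\eta$. We always take $\eta$ so small that this implies $|u-q|\le1/100$ on $B_{11}$. Roundness is inherited by smaller cells, provided that their shape may be adjusted.

**PROPOSITION 4.1.** *There is a constant $J$ with the following property. For every sufficiently small $\rho\le1/24$, one can choose $\eta$, $j$ and a set $\mathcal A$ of at most $J$ matrices, with $\det A=1$ and $\|A\|,\|A^{-1}\|\le2$, so that the following holds. If $T$ is round and $j$-good and $N\|\hat e\|_T\le\Lambda/j$, then for each $c\in\bar B_1$ there is $A\in\mathcal A$ such that the cell $z\mapsto T(c+\rho Az)$ is round.*

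It is essential that $J$ does not depend on $\rho$.

## 5. FROM LARGE CELLS TO SMALL ONES

Given $\rho$ and a large constant $N_0$, put $N_k=N_0\rho^{-mk}$. Let $k_n$ be the first $k$ with $(N_k/n)^{2/m}N_k\ge\Lambda(N_k)$, and put $b_n=(N_{k_n}/n)^{1/m}$. By Lemma 3.1(c), $\Lambda(N)=N^{1-2/m+o(1)}$. Hence, for large $n$,

$$1\le\frac{b_n^2N_{k_n}}{\Lambda(N_{k_n})}\le C_\rho,\qquad N_{k_n}=n^{1/2+o(1)}. \tag{5.1}$$

The length $b_n$ acts as an implicit bandwidth. At this scale the fit is still close to $f$, relative to the curvature of $f$, but the estimation error is already negligible relative to the gain.

**PROPOSITION 5.1.** *Assume the conditions of Theorem 2.1. Fix a compact set $U_0\subset U$ and $L,\tau>0$. The set*

$$\mathcal B=\Big\{x\in U_0:\sup_{|x'-x|\le Lb_n}|\hat e(x')|>\tau b_n^2\Big\}$$

*has volume $o_P(1)$, uniformly over solutions.*

Most cells of size $N_{k_n}$ are therefore round. We wish to apply Proposition 4.1 repeatedly, down to size $N_0$. The obstacle is that the matrices $A$ are selected by the data. The number of possible shapes at the last step is $J^{k_n}$, far too large for a union bound. We overcome this by letting an adversary choose the shapes, and by showing that averaging over the $\rho^{-m}$ subcells removes more variance than a choice among $J$ shapes can add.

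**PROPOSITION 5.2.** *Assume the conditions of Theorem 2.1. There are constants $C$ and $N_*$, depending only on $m$ and the distribution of $\xi$, such that for every $N_0\ge N_*$ the following holds with probability tending to one. For every solution, all of $U$ except a set of probability at most $CP(U)/\sqrt{\log N_0}$ is covered by sets $T(\bar B_1)$, where $T$ is round and*

$$P(T(B_{11}))\le2|B_{11}|N_0/n .$$

*All these cells lie in a fixed compact subset of $U$.*

Thus the fit resembles a paraboloid on neighbourhoods of probability $O(1/n)$. A single hyperplane cannot stay active across such a neighbourhood, and Theorem 2.1 follows.

## 6. CONCLUSIONS AND DISCUSSION

Under (A1)–(A3) and with at least four regressors, the $n$ hyperplanes of the representation theorem cannot be reduced by more than a constant factor. An analyst who needs a compact representor must therefore give up the exact least-squares solution, for example in favour of the estimators of Balázs et al. (2015).

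The number of hyperplanes is also a poor substitute for degrees of freedom. By Lemma A.1, the residual sum of squares divided by $n$ converges to $\sigma^2$. Corollary 2.1 shows that dividing by $n-K_n$ instead gives an inconsistent estimator. For the proper notion of degrees of freedom, see Chen et al. (2020).

The results have limits. They are asymptotic, and we have not evaluated the constants. They say nothing about regions where the Hessian is singular, which excludes constant returns to scale and piece-wise linear truths. They also leave out $m\le3$, where the gain is only of order $\sqrt N$ and our argument does not start. We expect $K_n/n$ to tend to zero in that case and to a constant when $m\ge5$, but neither statement is proved here.

## APPENDIX A: PROOFS

Constants $c$ and $C$ depend only on $m$, the distribution of $\xi$ and fixed test functions, unless stated otherwise. Statements about all solutions are meant to hold on a single event of the stated probability. Suprema are over separable families, so near-maximizers can be chosen measurably. We use three elementary facts.

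**(P1)** Consider a sequence of convex functions on an open set. Suppose that every ball in the set contains a sequence of points at which the functions stay bounded. Then they are locally bounded: from above by taking convex hulls, and from below by reflecting through one of these points. Hence a subsequence converges locally uniformly. Such convergence implies convergence in $W^{1,2}_{\rm loc}$, and locally uniform convergence of subgradients if the limit is $C^1$ (Rockafellar, 1970, Sections 10 and 24). Also, if $D^2v\ge-2I$ and $|v|\le\delta\le1$ on a ball, then $|\nabla v|\le C\sqrt\delta$ on any fixed smaller concentric ball.

**(P2)** Given the design, $E\sup_\psi\{\sum_ic_i\xi_i\psi(z_i)+a_\psi\}$ is convex in each $c_i$ and, by Jensen's inequality, smallest at $c_i=0$. It therefore increases with non-negative weights $c_i$, and with the intensity of a Poisson design.

**(P3)** Let $Z=\sup_\psi\{W(\psi)+a_\psi\}$, where the $\psi$ are uniformly bounded and supported in a fixed ball, and the design is Poisson with intensity at most $2N$, $N\ge1$. Then $\|Z-EZ\|_{12}\le C\sqrt N$. To see this, write the process as a superposition of $\lceil N\rceil$ i.i.d. processes. Removing one of them changes $Z$ by an amount bounded in $L^{12}$, so the increments of the Doob martingale are bounded in $L^{12}$. The square function inequality of Burkholder (1973) gives the claim.

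**LEMMA A.1.** *Almost surely, $n^{-1}\sum_i\hat e(x_i)^2\to0$ and $\hat e\to0$ locally uniformly on $\Omega$, uniformly over solutions. On each compact subset of $U$, all subgradients of all solutions eventually have strictly negative components.*

**Proof:** The fitted values are a projection on a convex set, so $\sum\hat e(x_i)^2\le\sum\xi_i\hat e(x_i)$. Hence $n^{-1}\sum\hat e(x_i)^2$ is bounded. By (P1), the solutions lie in a compact subset of $C(\Omega_0)$ for each compact $\Omega_0\subset\Omega$. By the uniform law of large numbers, the observations in $\Omega_0$ contribute $o(n)$ to $\sum\xi_i\hat e(x_i)$. By the Cauchy–Schwarz inequality, the others contribute at most $(P(\Omega\setminus\Omega_0)^{1/2}+o(1))\,Cn$. This proves the first claim, and (P1) gives the second.

Each partial derivative of $f$ is non-positive, and on $U$ it is strictly increasing in its own variable. It is therefore negative on $U$, and (P1) gives the last claim. □

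**Proof of Lemma 3.1:** *Part (a).* Monotonicity of $\Lambda$ is (P2). Thinning the process with retention probability $\pi$ and applying Jensen's inequality gives $\Lambda(\pi N)\ge\pi\Lambda(N)$.

By (3.1), it suffices to prove the lower bound for smooth functions $v$ supported in the unit cube with $|D^2v|\le1$. Let $l_*=\lfloor m^{-1}\log_2N\rfloor$. Fix a smooth $\psi$ supported inside the unit cube with $\int\psi^2=1$. For a dyadic cube $Q$ of side $2^{-l(Q)}$, $1\le l(Q)\le l_*$, let $\psi_Q$ be its copy rescaled to $Q$, and put

$$X_Q=\frac{W_N(\psi_Q)}{\sqrt{N|Q|}},\qquad v_Q=\sum_{Q'\supset Q}4^{-l(Q')}X_{Q'}\psi_{Q'},\qquad M_Q=\sup_Q|D^2v_Q| .$$

For any $g$ we have $E\,W_N(g)^4=3(N\int g^2)^2+NE\xi^4\int g^4$. In particular, $EX_Q^2=1$ and $EX_Q^4\le C$.

At the centre of $Q$, each entry of $D^2v_Q$ equals $W_N(g)/\sqrt N$ for some $g$ with $|g|\le C\sum_{Q'\supset Q}|Q'|^{-1/2}1_{Q'}$. Thus $\int g^2\le Cl_*$ and $\int g^4\le CN$. The oscillation of $D^2v_Q$ over $Q$ is at most $C\sum_{Q'\supset Q}2^{l(Q')-l(Q)}|X_{Q'}|$. Hence $EM_Q^4\le Cl_*^2$.

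Retain $Q$ if $M_{Q'}\le t:=C'l_*^{3/4}$ for all $Q'\supset Q$. A given cube is discarded with probability at most $C/C'^4$. So $E[X_Q^2;\,Q\text{ retained}]\ge1/2$ when $C'$ is large. The function $v=t^{-1}\sum_{\rm retained}4^{-l(Q)}X_Q\psi_Q$ satisfies $|D^2v|\le1$, and

$$E\,W_N(v)\ge\frac{\sqrt N}{2t}\sum_{l=1}^{l_*}2^{l(m/2-2)}\ge c\sqrt N\,l_*^{1/4}.$$

*Part (b).* Put $\Gamma(\chi,u,\delta)=E\sup_gW_N(\chi(g-u))$, where $g$ ranges over the convex functions within $\delta$ of $u$ on a specified neighbourhood of the support of $\chi$. This quantity is sublinear in $\chi$ and, by (P2), increasing in $\chi$. Fix $\tau\in(0,1)$.

First, let $\Gamma_0=\Gamma(\varphi_t,q,\epsilon t^2)$, with neighbourhood $B_{2t}$. For each $c\in B_{1-t}$, let $q+v_c$ be a near-maximizer of the same problem translated to $c$. By (P1), $|\nabla v_c|\le C\sqrt\epsilon\,t$ on $c+B_t$. Therefore

$$D^2\big(\varphi_t(\cdot-c)v_c\big)\ge-\big(\varphi_t(\cdot-c)+C\sqrt\epsilon\,t^{-m}1_{c+B_t}\big)I .$$

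It follows that $(1+C\sqrt\epsilon)^{-1}\int_{B_{1-t}}\varphi_t(\cdot-c)v_c\,dc$ belongs to $\mathcal V(\bar B_1)$. So $|B_{1-t}|\Gamma_0\le(1+C\sqrt\epsilon)m|B_1|\Lambda(N)$. Fix $\epsilon$ so that $\Gamma_0\le(1+\tau)m\Lambda(N)$ for all small $t$ and all $N$.

Second, let $u$ be smooth with a positive definite Hessian on a ball $O'$ containing the support of $\chi$. Write $D^2u(c)=\gamma_cL_c^2$, with $L_c>0$ and $\det L_c=1$. Choose a continuous $\tilde\chi\ge0$ with compact support in $O'$ such that $\tilde\chi>\chi$ on the support of $\chi$ and $\int(\tilde\chi-\chi)\mathcal D(D^2u)\le\tau$. For small $t$ we have

$$\chi(z)\le\int\tilde\chi(c)\,\varphi_t(L_c(z-c))\,dc,$$

because the right-hand side converges uniformly to $\tilde\chi$. For small $t$ and then small $\delta$, any $g$ within $\delta$ of $u$ is within $\gamma_c\epsilon t^2$ of the Taylor quadratic of $u$ at $c$ on $\{|L_c(z-c)|<2t\}$. This holds for all $c$ in the support of $\tilde\chi$. The substitution $z\mapsto L_c(z-c)$ preserves the Poisson process, so $\Gamma(\varphi_t(L_c(\cdot-c)),u,\delta)\le\gamma_c\Gamma_0$. Integrating over $c$ gives

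$$\Gamma(\chi,u,\delta)\le(1+\tau)\Lambda(N)\Big(\int\chi\,\mathcal D(D^2u)+\tau\Big), \tag{A.1}$$

with $\delta>0$ independent of $N$.

Third, let $u$ be any convex function on $O$, and choose $O'$ with $\bar O'+\bar B_s\subset O$. For any $a>0$,

$$\Gamma(\chi_s,u,\delta)\le\int\varphi_s(c)\,\Gamma\big(\chi,u(\cdot+c),\delta\big)\,dc\le\Gamma(\chi,u_s+aq,\delta).$$

The first inequality uses sublinearity and translation invariance. The second follows by averaging near-maximizers over $c$ and adding $aq$. Taking $a$ small and using (A.1), we find $\delta=\delta(u)$ with $\Gamma(\chi_s,u,\delta)\le\Lambda(N)(\int\chi\mathcal D(D^2u_s)+C\tau)$.

Finally, reduce $\delta(u)$ so that $\int\chi\mathcal D(D^2g_s)$ varies by at most $\tau$ when $g$ is within $\delta(u)$ of $u$ on $O'+B_s$. By compactness, finitely many such neighbourhoods cover the class. The expected supremum in (b) over each of them is at most $C\tau$. By (P3) and part (a), taking the maximum over the neighbourhoods adds $O(\sqrt N/\Lambda(N))=o(1)$.

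*Part (c).* Let $\chi$ be a cut-off for $(t+s,t+2s)$. For $v\in\mathcal V(\bar B_t)$ we have $W_N(v)=W_N(\chi_s(q+v))-W_N(\chi_sq)$, and

$$\int\chi\,\mathcal D(I+D^2v_s)\le\int\chi\,(m+\Delta v_s)\le m|B_{t+2s}| .$$

By homogeneity, part (b) applies to any bounded class. Using (3.1) and letting $s\to0$, we get $\limsup\Lambda(t^mN)/\Lambda(N)\le t^{m-2}$. The same bound for $1/t$ gives the reverse inequality.

*Part (d).* Let $\Lambda^0$ be the gain for errors equal to independent random signs $\epsilon_i$. With $c=\min_tE|\xi-t|>0$, we have $E|\xi-t|\ge\max\{c,|t|\}=E|c\epsilon-t|$. So $\xi$ dominates $c\epsilon$ in convex order, and $\Lambda\ge c\Lambda^0$.

Let $\xi'$ be an independent copy of $\xi$. Then $-\xi$ is dominated in convex order by $\xi'-\xi$, which is distributed as $\epsilon\int_0^\infty1\{|\xi'-\xi|>t\}\,dt$. Hence

$$\Lambda^-(N)\le\int_0^\infty\Lambda^0(\pi(t)N)\,dt,\qquad\pi(t)=\Pr(|\xi'-\xi|>t).$$

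By part (c), $\Lambda^0$ is regularly varying with index $1-2/m>1/4$. Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $\Lambda^0(\pi N)\le C\pi^{1/4}\Lambda^0(N)$ when $\pi\le1$ and $\pi N$ is large. When $\pi N$ is bounded and $N$ is large, the same inequality follows from $\Lambda^0(\pi N)\le C\pi N$ and part (a). Since $\int\pi(t)^{1/4}dt<\infty$ and $\Lambda(2N)\le2\Lambda(N)$, the claim follows. □

**Proof of Lemma 3.2:** Consider a Poisson sample. By (P2), the expected suprema in (T1) and (T2) lie between their values for the constant intensities $(1\pm\gamma_j)N$. By Lemma 3.1 and (3.1), they meet the requirements with tolerance $1/(2j)$ if $\gamma_j$ is small and $N$ is large. By (P3) and Markov's inequality, the deviations from the expectations exceed the remaining tolerance with probability at most

$$C_j\big(\sqrt N/\Lambda(N)\big)^{12}\le C_j(\log N)^{-3}.$$

The same argument applies to $W(\chi)$ in (T3), and Chebyshev's inequality handles $\Pi(\chi)$.

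For a fixed sample size, draw both samples in the cell from the same sequence of pairs $(x_i,\xi_i)$. The binomial and Poisson counts differ by $O(\sqrt N)$ in $L^{12}$. Each test statistic therefore changes by $O(\sqrt N)$ in $L^{12}$, and the bound is preserved. □

**Proof of Lemma 4.1:** We start with three consequences of goodness. For convex $g$ we have $\int_{B_8}\mathcal D(D^2g_s)\le\int_{B_8}\Delta g_s\le C\sup_{B_9}|g|$. So once the test for $(\chi,s)$ is included, (T1) gives

$$|W(\chi_sg)|\le C(1+\sup\chi)\,\Lambda\sup_{B_9}|g|. \tag{A.2}$$

Writing $\psi=(\psi+aq)-aq$, we deduce that $|W(\psi)|\le C\Lambda\|\psi\|_{C^2}$ for $\psi$ supported in $B_7$. Together with (T3), this shows that as $j\to\infty$,

$$\Pi/N\to\text{Lebesgue measure vaguely on }B_{12},\qquad W(\psi)/\Lambda\to0. \tag{A.3}$$

The second limit holds for any $C^2$-convergent sequence of functions $\psi$ supported in $B_5$.

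Next let $\Phi_0$ be smooth and convex, zero on $(-\infty,0]$ and of slope one on $[1,\infty)$. Put $\psi=\Phi_0(q/4+27/2-u)$ on $B_9$, and $\psi=0$ elsewhere. Since $|u-q|\le1$, the argument of $\Phi_0$ exceeds one on $B_5$ and is negative on $B_9\setminus B_{6.5}$. Along each line in (4.1), $u$ is affine. So $\psi''\ge0$ everywhere, and $\psi''\ge|d_{ik}|^2/4$ in $B_5$. Thus $\operatorname{tr}S(B_5)\le-4R(\psi)$. Both $u$ and $u+\psi$ are convex and bounded on $B_9$. Hence (A.2) and (T3) give, for all $j$ above a fixed constant,

$$\operatorname{tr}S(B_5)\le C\big(\Lambda+N\|\hat e\|_T\big). \tag{A.4}$$

This yields the convergent subsequence and the stated bound on the mass of $\bar S$.

*(E1).* Suppose that $N\|\hat e\|_T\le C'\Lambda$. Let $\mathcal E\subset B_5$ be one of the ellipsoids in (T2), with shape $H$ and radius $t$. Using (4.2), (T2) and $|v|\le t^2$, we get $H:\bar S(\mathcal E)\ge(m-C't^2)|\mathcal E|$. Approximation from outside extends this to all closed ellipsoids in $B_5$. Averaging over their centres and letting $t\to0$ gives (E1).

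*(E2).* Now $R(\psi)=W(\psi)+o(\Lambda)$ for bounded $\psi$ supported in $B_5$. So (E2) follows from (4.2) and (A.3).

*(E3).* Let $\chi^0,\chi^1\in\mathcal X$ be cut-offs for $(4,4.2)$ and $(4.4,4.6)$. For small $s$ put $\chi=\chi^0+C's\chi^1$, where the integer $C'$ is at least twice the Lipschitz constant of $\chi^0$. Then $\chi_s(z)\ge\chi^0(z')$ whenever $|z-z'|\le s$.

Let $w=(\bar u_s)_s$ and $v=u-w$. Since $\bar u$ is Lipschitz on $B_{10}$, eventually $|v|\le\delta:=Cs$ on $B_9$. Apply (4.1) to $\psi=\chi_s(v-\delta^{-1/2}v^2)$. Along a line with direction $d$ we have $v''=-w''$, so

$$\psi''=-\chi_s(1-2\delta^{-1/2}v)w''-2\delta^{-1/2}\chi_sv'^2+2\chi_s'(1-2\delta^{-1/2}v)v'+\chi_s''(v-\delta^{-1/2}v^2).$$

Because $\chi_s\ge0$ has bounded second derivatives, $\chi_s'^2\le C\chi_s|d|^2$. The last three terms therefore sum to at most $C\sqrt\delta\,|d|^2$, and they vanish outside $B_5$. Hence

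$$(1-2\sqrt\delta)\int\chi_sD^2w:dS\le W(\chi_su)-W(\chi_sw)-\delta^{-1/2}W(\chi_sv^2)+\big(C\sqrt\delta+o(1)\big)\Lambda .$$

The map $(a,b)\mapsto(a-b)^2+2\delta(a+b)$ is convex, and it increases in both arguments where $|a-b|\le\delta$. So $v^2+2\delta(u+w)$ is convex. Thus $v^2$ is a difference of convex functions of size $O(\delta)$, and $|W(\chi_sv^2)|\le C\delta\Lambda$ by (A.2). Using (T1) for $W(\chi_su)$ and (A.3) for $W(\chi_sw)$, we obtain

$$(1-2\sqrt\delta)\int\chi_sD^2w:d\bar S\le\int\chi\,\mathcal D(D^2\bar u_s)+C\sqrt\delta\le\int\chi^0\,\mathcal D(D^2\bar u_s)+C\sqrt s .$$

By the choice of $\chi$, the integral on the left is at least $\int\chi^0\,\bar S_s:D^2\bar u_s$. The integrand in (E3) is non-negative by (E1), and $\int\chi^0\mathcal D(D^2\bar u_s)\le C$. This proves (E3). □

**Proof of Lemma 4.2:** Put $v=\bar u_s-q$, $H=I+D^2v$ and $\Sigma=\bar S_s$. Write

$$\alpha=\operatorname{tr}H/m,\qquad\gamma=(\det H)^{1/m},\qquad G=\Sigma:H-m\gamma\ge0 .$$

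By (E3) we may choose $s$ so that $\int_{B_4}G\le\eta^4$ and $\|\bar u_s-\bar u\|_{W^{1,2}(B_4)}\le\eta^2$. Then $\|v\|_{W^{1,2}(B_4)}\le2\eta$. Since $v$ is Lipschitz, $|v|\le C\eta^{2/(m+2)}$ on $B_{3.5}$. By (P1),

$$Y:=|v|+|\nabla v|\le C\eta^{1/(m+2)}\quad\text{on }B_3 .$$

*Matrix inequalities.* Let $V(A)=\min\{|A|,|A|^2\}$. We claim that

$$\operatorname{tr}\Sigma-m\ge cV(\Sigma-I), \tag{A.5}$$

$$(\alpha-\gamma)+(\gamma-1)^2\ge cV(H-I), \tag{A.6}$$

$$|\Sigma-I+H-\alpha I|\le C\big(V(\Sigma-I)+V(H-I)+\sqrt G\big). \tag{A.7}$$

Inequality (A.5) holds for every positive matrix with determinant at least one. It follows by summing $t-1-\log t\ge cV(t-1)$ over the eigenvalues.

For (A.6), apply (A.5) to $H/\gamma$ if $\gamma\in[1/2,2]$. Otherwise the left-hand side is at least $c(1+\alpha)$, which suffices.

Inequality (A.7) is immediate unless both $|\Sigma-I|$ and $|H-I|$ are below $1/2$. In that case apply (A.5) to $H^{1/2}\Sigma H^{1/2}/\gamma$, whose trace is $m+G/\gamma$. This gives $|\Sigma-\gamma H^{-1}|\le C\sqrt G$. Finally, $\gamma H^{-1}=I-(H-\alpha I)+O(|H-I|^2)$.

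*Energy estimate.* Let $\chi=\zeta^k$, where $\zeta$ is a cut-off for $(2.5,3)$ and $k=4(m+2)$. By (E2), $\int(\Sigma-I):D^2(\chi v)=0$. Moreover,

$$-(\Sigma-I):(H-I)=(\operatorname{tr}\Sigma-m)+m(\alpha-\gamma)-G .$$

Therefore

$$\int\chi\big[(\operatorname{tr}\Sigma-m)+m(\alpha-\gamma)\big]\le\eta^4+C\int\chi^{1-2/k}|\Sigma-I|\,Y .$$

We use Young's inequality with a small constant $\epsilon$. Where $|\Sigma-I|\le1$, the last integrand is at most $\epsilon\chi V(\Sigma-I)+C_\epsilon Y^2$. Elsewhere it is at most $\epsilon\chi V(\Sigma-I)+C_\epsilon Y^{k/2}|\Sigma-I|$. We have $\int_{B_3}Y^2\le C\eta^2$, $Y^{k/2}\le C\eta^2$ and $\int_{B_3}|\Sigma-I|\le C$. With (A.5), this gives

$$\int\chi\big[V(\Sigma-I)+\alpha-\gamma\big]\le C\eta^2 .$$

Maclaurin's inequality $m(m-1)\gamma^2\le(\operatorname{tr}H)^2-|H|^2$ can be rewritten as

$$(\gamma-1)^2\le2(\alpha-\gamma)+\frac{(\Delta v)^2-|D^2v|^2}{m(m-1)} .$$

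Integration by parts gives

$$\int\chi\big((\Delta v)^2-|D^2v|^2\big)=\int\big(\nabla v'D^2\chi\,\nabla v-|\nabla v|^2\Delta\chi\big)=O(\eta^2).$$

By (A.6) and (A.7), we conclude that

$$\int_{B_{2.5}}\Big[V(D^2v)+|\Sigma-I+H-\alpha I|\Big]\le C\eta^2. \tag{A.8}$$

*Blow-up.* Take any sequence of such limits $\bar u$ with $\eta\to0$. Along a subsequence, $v/\eta$ converges to some $\bar w$, weakly in $W^{1,2}(B_3)$ and strongly in $L^2(B_3)$. For $\psi\in C_c^\infty(B_{2.5})$, (E2) and (A.8) give

$$(1-1/m)\int v\,\Delta^2\psi=\int(H-\alpha I):D^2\psi=O(\eta^2).$$

So $\bar w$ is biharmonic in $B_{2.5}$, and interior estimates give $\|\bar w\|_{C^3(B_{2.4})}\le C_0$.

Put $y=v-\eta\bar w$, and let $\zeta$ now be a cut-off for $(2,2.4)$. On its support, $\|y\|_{L^2}=o(\eta)$ and $\sup|y|\to0$. Also $|\Delta y|\le C(\eta+V(D^2v)^{1/2}+V(D^2v))$ there. By (A.8),

$$\int\zeta|\nabla y|^2=-\int\zeta y\,\Delta y+\tfrac12\int y^2\Delta\zeta=o(\eta^2).$$

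Thus $\|\bar u-q-\eta\bar w\|_{W^{1,2}(B_2)}=o(\eta)$. Since every sequence has such a subsequence, the lemma follows. □

**Proof of Proposition 4.1:** Let $\bar u$ and $w$ be as in Lemma 4.2, and let $c\in\bar B_1$. Put

$$H=I+D^2w(c),\qquad\gamma=(\det H)^{1/m},\qquad A_c=(H/\gamma)^{-1/2}.$$

Then $\det A_c=1$ and $|A_c-I|\le C\eta$. Let $\mathcal A$ be a minimal $c_1\eta$-net of the matrices with these two properties. Its cardinality is bounded by a number $J$ that depends on $c_1$, but not on $\eta$ or $\rho$.

Choose $A\in\mathcal A$ within $c_1\eta$ of $A_c$. Let $\ell$ be the tangent plane of $q+w$ at $c$. By Taylor's formula,

$$\Big\|\frac{(\bar u-\ell)(c+\rho A\,\cdot)}{\gamma\rho^2}-q\Big\|_{W^{1,2}(B_{12})}\le(Cc_1+C\rho+C_\rho\tau)\,\eta .$$

Fix $c_1$, which fixes $J$. For every small $\rho$, choose $\tau$ so that the bound is at most $\eta/2$. Then fix $\eta$ by Lemma 4.2.

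Suppose that no $j$ had the required property. The counterexamples with $j\to\infty$ would satisfy the second part of Lemma 4.1. Along a subsequence, their normalized fits would converge in $W^{1,2}(B_2)$ to such a limit $\bar u$. This contradicts the bound above, which is uniform in $c$. □

**Proof of Proposition 5.1:** Fix $x_0\in U$. Consider the cells $T_rz=x_0+rD^2f(x_0)^{-1/2}z$, with sizes $N(r)=np(x_0)|\det T_r|$. Normalize $\hat g$ and $f$ by subtracting the tangent plane of $f$ at $x_0$ and dividing by $r^2$. Call the results $u$ and $u_0$, and put $v=u-u_0$. Then $u_0\to q$ in $C^2(B_{12})$ as $r\to0$. Define

$$\mu_r=\frac{r^2N(r)}{\Lambda(N(r))},\qquad\Theta_r=\frac{r^2\Pi(v^21_{B_{12}})+\operatorname{tr}S(B_{12})}{r^2N(r)} .$$

By Lemma 3.1(a), $\mu_r$ increases with $r$.

Let $\chi$ be a cut-off for $(1,2)$ of the form $\chi^0_s$, with $(\chi^0,s)$ as in (T1). Let $\omega=\sup_{B_2}(|v|+|\nabla v|)$, where the supremum covers all subgradients. Applying (4.1) to $\chi v$ gives

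$$r^2\Pi(\chi v^2)+\int\chi D^2u_0:dS\le W(\chi v)+C\omega\operatorname{tr}S(B_2). \tag{A.9}$$

*A crude bound.* By (P1) and (A.3), both $\omega$ and $\sup_{B_{11}}|u-q|$ are arbitrarily small if $r$ and $\Theta_r$ are small and $T_r$ is $j$-good with $j$ large. In that case $W(\chi v)\le C\Lambda$ by (A.2). Rescaling shows that

$$\Theta_{r/12}=12^{m+4}\,\frac{r^2\Pi(v^21_{B_1})+\operatorname{tr}S(B_1)}{r^2N(r)} .$$

Hence (A.9) provides constants $\theta$ and $j$, independent of $x_0$, and a radius $r_0>0$ with the following property. If $r\le r_0$, $T_r$ is $j$-good and $\Theta_r\le\theta$, then $|u-q|\le1$ on $B_{11}$ and

$$\Theta_{r/12}\le C/\mu_r+\Theta_r/2. \tag{A.10}$$

Now let $r=L_1b_n$, where $L_1$ is a large constant. By (5.1) and Lemma 3.1(c), $\mu_r$ eventually lies between $cL_1^4$ and $CL_1^4$. These two constants may depend on $\rho$, $f$ and $p$, but they are uniform for $x_0$ in a compact subset of $U$.

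There are $O(\log n)$ radii $12^ir\le r_0$, and the corresponding cells have size at least $n^{1/2+o(1)}$. If $r_0$ is small, Lemma 3.2 shows that all of them, and also $T_{3r_0}$, are $j$-good with probability tending to one. At the largest of these radii $\Theta\to0$, by Lemma A.1 and by (A.4) applied to $T_{3r_0}$. Iterating (A.10) gives

$$\Theta_r\le3C/\mu_r\le\theta \tag{A.11}$$

for large $n$, provided that $L_1$ is large.

*A sharp bound.* With probability tending to one, $T_r$ is also $j_n$-good for some sequence $j_n\to\infty$. Take any sequence of samples and solutions with this property and (A.11). The ratio $N\|\hat e\|_T/\Lambda=\mu_r\sup_{B_{11}}|v|$ is bounded, so the first part of Lemma 4.1 applies. Pass to a subsequence with $\mu_r\to\mu$, $v\to\bar v$ and $S/\Lambda\to\bar S$. By (A.11),

$$\mu\int_{B_{11}}\bar v^2+\operatorname{tr}\bar S(B_5)\le3C .$$

By (P1), $\bar\omega:=(\sup_{B_3}|\bar v|)^{1/2}$ is therefore bounded by a function of $L_1$ that tends to zero as $L_1\to\infty$. Also $\limsup\omega\le C\bar\omega$.

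By (T1), (A.3) and the inequality $\mathcal D(H)\le\operatorname{tr}H$,

$$\limsup W(\chi v)/\Lambda\le m\int\chi+\int\bar v\,\Delta\chi .$$

By (E1), $\int\chi\,d\operatorname{tr}\bar S\ge m\int\chi$. The two terms $m\int\chi$ cancel in (A.9), and we are left with $\mu\int_{B_1}\bar v^2\le C\bar\omega$.

Since $r^4/\mu_r\le Cb_n^4$, we have shown the following. Given $\epsilon>0$, one can choose $L_1$ so large that, for each $x_0$ in a compact neighbourhood of $U_0$, with probability tending to one,

$$\frac1{|T_r(B_1)|}\int_{T_r(B_1)}\hat e^2\le\epsilon b_n^4\qquad\text{for every solution.} \tag{A.12}$$

By Fubini's theorem, the points $x_0$ at which (A.12) fails have volume $o_P(1)$.

*Conclusion.* Near $U_0$ we have $D^2\hat e\ge-CI$, with $C$ depending on $f$. So by (P1), each $x\in\mathcal B$ satisfies

$$\int_{|x'-x|\le2Lb_n}\hat e^2\ge c(\tau,L)\,b_n^{m+4}.$$

Suppose that (A.12) holds at $x_0$. Integrate this inequality over the points of $\mathcal B$ in a ball of radius $cL_1b_n$ about $x_0$, where $c$ is small and $L_1$ is large relative to $L$. It follows that $\mathcal B$ occupies at most a fraction $C(\tau,L)\epsilon$ of that ball. Averaging over $x_0$ gives $|\mathcal B|\le C(\tau,L)\epsilon+o_P(1)$, and $\epsilon$ is arbitrary. □

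**Proof of Proposition 5.2:** We choose $\rho$ below, and then take $\eta$, $j$ and $\mathcal A$ from Proposition 4.1. Given $N_0\ge\bar N_j$, fix a compact set $U_0\subset U$ with $P(U\setminus U_0)\le P(U)/\sqrt{\log N_0}$.

*The hierarchy.* Cover $U_0$ by disjoint grid cubes $D$ of side $c\,b_n$, and pick a point $x_D\in D\cap U_0$ in each. Let $T_D$ be the cell centred at $x_D$ whose linear part is a multiple of $D^2f(x_D)^{-1/2}$, scaled so that $np(x_D)|\det T_D|=N_{k_n}$. If $c$ is small, depending on $f$, $p$ and $U_0$, then $D\subset T_D(\bar B_1)$. We call $(T_D,D)$ a *piece* of level $k_n$.

In general, a piece of level $k$ is a pair $(T,D)$, where $T$ is a cell of size $N_k$ and $D\subset T(\bar B_1)$ is convex. Partition $D$ into non-empty sets $D_a$ using the image under $T$ of a grid of cubes of diameter $\rho/2$. Pick $c_a\in T^{-1}D_a$, and for $A\in\mathcal A$ put $T_{a,A}z=T(c_a+\rho Az)$. Each $(T_{a,A},D_a)$ is a piece of level $k-1$, and $T_{a,A}(B_{12})\subset T(B_2)$. None of these objects is random.

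Among the descendants of a given top piece, all cells of level $k$ have the same determinant $\nu_k$ in absolute value, and $\nu_{k-1}=\rho^m\nu_k$. The $\rho/2$-neighbourhood of a convex subset of $\bar B_1$ exceeds it in volume by at most $C\rho$. So the number of sets $D_a$ is at most

$$C_1(|D|+\rho\nu_k)/\nu_{k-1}, \tag{A.13}$$

where $C_1$ depends only on $m$.

Define the *loss* of a piece recursively. It is zero at level zero, and at level $k\ge1$,

$$Z(T,D)=\begin{cases}|D|&\text{if }T\text{ is not }j\text{-good},\\[2pt]\sum_a\max_{A\in\mathcal A}Z(T_{a,A},D_a)&\text{otherwise.}\end{cases}$$

The loss lies in $[0,|D|]$ and depends only on the data in $T(B_{12})$.

Suppose that $T$ is round and that $N_k\|\hat e\|_T\le\Lambda(N_k)/j$. The second condition passes to all descendants, because they are nested and $\Lambda(N)/N$ is non-increasing. Proposition 4.1 and induction then show that all of $D$, except a set of volume at most $Z(T,D)$, is covered by sets $T'(\bar B_1)$ with $T'$ round and of level zero.

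*The loss under Poisson sampling.* All descendants of $T_D$ lie within $O(b_n)$ of $x_D$. So for large $n$, Lemma 3.2 applies to each of them. A cell of level $k$ fails to be $j$-good with probability at most $\pi_k=C_j(\log N_k)^{-3}$.

Let $s_k\nu_k$ be the largest standard deviation of the loss of a piece of level $k$. For any $J$ random variables,

$$\operatorname{Var}\max_AZ_A\le\sum_A\operatorname{Var}Z_A,\qquad E\max_AZ_A\le\max_AEZ_A+\Big(\sum_A\operatorname{Var}Z_A\Big)^{1/2}.$$

The sum defining $Z$ has at most $C\rho^{-m}$ terms. Term $a$ depends only on the data in $T(c_a+B_{24\rho})$, so it is independent of all but $C$ of the others. The sum therefore has variance at most

$$C\rho^{-m}Js_{k-1}^2\nu_{k-1}^2=CJ\rho^ms_{k-1}^2\nu_k^2 .$$

Choose $\rho$ so small that $CJ\rho^m\le1/4$ and $C_1\rho\le1/2$. The loss differs from this sum only when $T$ is not $j$-good, and then by at most $|B_1|\nu_k$. Hence

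$$s_k\le s_{k-1}/2+C\sqrt{\pi_k},\qquad s_0=0 .$$

By (A.13) and induction, $EZ(T,D)\le a_k|D|+e_k\nu_k$, where $a_0=e_0=0$ and

$$a_k=a_{k-1}+\pi_k+C_1\big(e_{k-1}+\sqrt J\,s_{k-1}\big),\qquad e_k=\tfrac12\big(e_{k-1}+\sqrt J\,s_{k-1}\big).$$

Consequently $e_k\to0$, and

$$\sup_ka_k\le C\sum_{k\ge1}(\log N_0+k)^{-3/2}\le\frac{C}{\sqrt{\log N_0}} .$$

Here $C$ depends only on $m$ and the distribution of $\xi$.

The total loss $Z_n=\sum_Dp(x_D)Z(T_D,D)$, summed over the top pieces, thus has expectation at most $CP(U)/\sqrt{\log N_0}+o(1)$. It is a sum of $O(b_n^{-m})$ terms of size $O(b_n^m)$, which can be split into a bounded number of independent families. By Hoeffding's inequality, it exceeds its mean by a fixed amount with probability at most $C\exp(-cb_n^{-m})$. By (5.1), this is $o(n^{-1/2})$. A Poisson sample has exactly $n$ points with probability at least $cn^{-1/2}$. So in the original model,

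$$Z_n\le CP(U)/\sqrt{\log N_0}+o_P(1).$$

*Conclusion.* Apply Proposition 5.1 with $L$ large and $\tau$ small. If a top cube $D$ contains a point of $U_0\setminus\mathcal B$, then $|\hat e|\le\tau b_n^2$ on $T_D(B_{13})$. By (P1) and the continuity of $D^2f$, the cell $T_D$ is then round for large $n$. By (5.1), it also satisfies $N_{k_n}\|\hat e\|_{T_D}\le\Lambda(N_{k_n})/j$. The remaining cubes meet $U_0$ only in $\mathcal B$.

The uncovered part of $U$ therefore has probability at most $P(U\setminus U_0)+P(\mathcal B)+Z_n+o(1)$. Finally, each cell of level zero satisfies $P(T(B_{11}))=(1+o(1))|B_{11}|N_0/n$, uniformly. □

**Proof of Theorem 2.1:** Apply Proposition 5.2 with $N_0=M/(2|B_{11}|)$. Let $x=Tz$ be a covered point, with $z\in\bar B_1$ and $|u-q|\le1/100$ on $B_{11}$. On an interval of length $1/2$, the midpoint value of $q$ lies $1/32$ below the chord. Since $1/32>2/100$, the function $u$ is not affine on any such interval in $B_{11}$.

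Segments are convex. Every segment through $x$ is therefore contained in $T(z+\bar B_{1/2})$, and has probability at most $M/n$. Thus $U_M(\hat g)$ contains no covered point, and (2.3) follows. □

**Proof of Corollary 2.1:** Fix $M$ so that both the bound in (2.3) and the uncovered probability in Proposition 5.2 are at most $P(U)/2$. If a solution is formed from $K$ affine functions, then their $K$ segments cover $\mathbb R^m$. Those of probability at most $M/n$ cover $U\setminus U_M(\hat g)$. Hence $KM/n\ge P(U)/2$, and we may take $\kappa=1/(2M)$. □

**Proof of Corollary 2.2:** Consider the polyhedron $\operatorname{conv}\{(x_i,\hat g(x_i))\}+\mathbb R_+^{m+1}$. It is the epigraph of a convex decreasing function that interpolates the fitted values, and all its vertices correspond to observations. The maximum $g^\circ$ of the affine pieces of this function is a solution. With probability tending to one, the two functions coincide on a neighbourhood of the compact set in Proposition 5.2.

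Apply Proposition 5.2 to $g^\circ$, with $M$ as in the previous proof. Each covered point $x=Tz$ lies in a full-dimensional segment contained in $T(z+\bar B_{1/2})$. This segment is a polytope, and we assign $x$ to one of its vertices. That vertex is an observation $x_i$ at which the subdifferential of $g^\circ$ has non-empty interior. Every subgradient there is an optimal value of $\beta_i$.

Fix one supporting plane $\ell_i$ at each such $x_i$. Since $|u-q|\le1/100$, the normalized slope of $\ell_i$ is within $1/5$ of $z_i$. The normalized value of $g^\circ-\ell_i$ is therefore below one at $z$, and above one on the sphere of radius two about $z_i$. So $x$ belongs to a sublevel set of $g^\circ-\ell_i$ that lies in $T(B_4)$, and this set has probability at most $M/n$.

For fixed $i$ these sublevel sets are nested. The points assigned to $i$ thus have total probability at most $M/n$. The covered points have probability at least $P(U)/2$, so at least $P(U)n/(2M)$ different observations occur. □
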